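\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\av}{\langle\theta\rangle}
\newcommand{\done}{\hfill\rule{.08in}{.08in}}

\title{Attainable Limits and Finite-Time Error Bounds for Distributed Linear Stochastic Approximation with Data-Dependent Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consensus-based linear stochastic approximation is known to reach a convex combination of the local equilibria when the absolute probability sequence of its row stochastic weights converges. This paper asks where the agents can go when the weights react to the data. The least relative entropy per round, measured from a nominal weight matrix, that moves the limit to a given point is shown to be the Legendre transform of a Lyapunov exponent. The lower bound holds even for weights that know the future, and a causal rule with one extra scalar per agent attains it. For small budgets the attainable limits form an ellipsoid to first order, whose shape is given by the covariance that averaging removes. For a fixed step-size and Markovian noise, the paper bounds the finite-time mean-square effect of all weights within R\'enyi divergence $\kappa$ of the nominal ones. The effect is of order $\kappa$, and the admissible range of $\kappa$ depends on neither the size nor the connectivity of the network. When the agents share an equilibrium, the whole bound is independent of the network. Matching lower bounds are given. In particular, on-policy temporal difference learning with independent local samples can diverge on every network at a budget of order $1-\gamma$.
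\end{abstract}

\section{Introduction}

In distributed temporal difference (TD) learning, and in distributed stochastic approximation generally, an agent averages the iterates of its neighbors and then takes a noisy local step \cite{KY,Doan}. On a directed network the averaging matrices $W_t$ are usually only row stochastic. Lin, Gupta and Liu \cite{LGL} analyzed this case through the absolute probability sequence, defined by $\pi_t^\top=\pi_{t+1}^\top W_t$. They proved that if $\pi_t$ converges, then the agents converge to the corresponding convex combination of their local equilibria, and they gave finite-time bounds. Later work has obtained faster rates for TD learning on directed graphs \cite{Yang} and exact optimization with time-varying row stochastic weights \cite{Liang}.

One motivation offered in \cite{LGL} is resilient consensus \cite{LeBlanc}, in which an agent chooses its weights after seeing the values it has received. Weights may also be tuned to the data by design \cite{DuWai}. This creates a difficulty, because the recursion for $\pi_t$ runs backward in time. The influence $\pi_{t+1}^i$ of the sample drawn by agent $i$ at time $t$ is decided by later weights, and those have already seen the sample. The noise then need not average out. This paper answers the resulting question: \emph{which limits can data-dependent weights produce, and how much must the weights change to produce them?}

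It is known that a bias can occur. The median is biased under skewed noise \cite{KHJ}. Morral, Bianchi and Fort \cite{MBF} identify the mean field of a prescribed rule whose weights are correlated with the observations, assuming bounded iterates and regular dependence on the current iterate. They do not optimize over rules. Bounds that hold for a whole class of rules come from Byzantine-resilient optimization, and they deteriorate with the network. For aggregates that lie within $\varrho$ times the local spread of a nominal average, the bound in \cite[Theorem 1]{WCL} contains $\varrho^2N$ times the noise variance, where $N$ is the number of agents. The guarantees in \cite{HKJ,GDH} require the corruption to be small relative to the algebraic connectivity. Those papers allow forged messages and nonconvex losses, which we do not. For linear stochastic approximation with reweighted genuine messages, we remove both the factor $N$ and the connectivity condition, and we determine the set of attainable limits.

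{\bf Technical Innovation and Contributions \;}
Our first contribution is the exact cost of moving the limit (Theorem~\ref{thm:price}), together with its first-order form for small budgets (Theorem~\ref{thm:ellipsoid}). The proof pairs the absolute probability sequence, which runs backward, with a positive recursion that runs forward. This gives an identity valid on every sample path.

The second contribution is a finite-time bound that is uniform over all weights within a budget (Theorem~\ref{thm:finite}), with matching lower bounds (Theorem~\ref{thm:lower}). Splitting the error into a consensus part and an average part, as is customary, brings in the spectral gap. We instead write each iterate as an average of single-agent recursions along paths in the network. Changing the weights changes only the law of the path, and we control this change with moments of order $\kappa/\alpha$, where $\alpha$ is the step-size.

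Several ingredients come from other subjects. The duality between relative entropy and Lyapunov exponents of positive matrices appears in \cite{AGD,Sep}, and our optimal rule is a logarithmic transform of the kind used in relative entropy control \cite{Todorov}. Entropy bounds on selection bias are used in \cite{RZ}, and the expansion of a small entropy ball in terms of a variance in \cite{DKPP}. High moments of single-agent linear stochastic approximation are studied in \cite{SY,Durmus}. Our moment estimate adapts the telescoping argument for mixingales \cite{McLeish}.

{\bf Notation \;}
Subscripts denote time and superscripts denote agents. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\mathbb B$ for the closed unit ball of $\R^d$, and $\|Z\|_{L^p}=(\E\|Z\|^p)^{1/p}$. A stochastic matrix is nonnegative with unit row sums, and $w^i$ is the $i$th row of $W$. The relative entropy of two stochastic vectors is $D(w\|v)=\sum_j w^j\log(w^j/v^j)$.

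\section{Attainable Limits}\label{sec:limits}

There are $N\ge2$ agents with deterministic initial values $\theta_0^i\in\R^d$. Agent $i$ performs the update
\begin{equation}\label{eq:update}
\theta_{t+1}^i=\sum_j w_t^{ij}\theta_t^j+\alpha_t\Big(A^i(X_t)\sum_j w_t^{ij}\theta_t^j+b^i(X_t)\Big).
\end{equation}
When all the functions $A^i(\cdot)$ equal one function $A(\cdot)$, this is the algorithm of \cite{LGL}. Different functions arise when the agents draw their own samples.

\begin{assumption}\label{as:W}
The nominal matrix $\bar W$ is stochastic and irreducible, and its diagonal is positive. Its stationary distribution is denoted by $\bar\pi$.
\end{assumption}

\begin{assumption}\label{as:X}
$\{X_t\}$ is a stationary ergodic Markov chain. The functions $A^i(\cdot)$ and $b^i(\cdot)$ are measurable, with norms at most $A_{\max}$ and $b_{\max}$. The mean $A=\E[A^i(X_0)]$ does not depend on $i$.
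\end{assumption}

\begin{assumption}\label{as:A}
There is $\mu>0$ such that $u^\top Au\le-\mu\|u\|^2$ for all $u\in\R^d$.
\end{assumption}

Every Hurwitz matrix satisfies Assumption~\ref{as:A} in suitable coordinates; see Appendix~\ref{app:assumptions}. Put
\[
b^i=\E[b^i(X_0)],\qquad b=\sum_i\bar\pi^ib^i,\qquad \theta^*=-A^{-1}b .
\]
Thus $-A^{-1}b^i$ is the local equilibrium of agent $i$, and $\theta^*$ is the nominal limit.

A \emph{weight sequence} is a sequence of stochastic matrices $W_t$ with $w_t^{ij}=0$ whenever $\bar w^{ij}=0$. It may be chosen after the whole path $\{X_t\}$ has been revealed. Every weight sequence has an absolute probability sequence, that is, stochastic vectors with $\pi_t^\top=\pi_{t+1}^\top W_t$ for all $t$ \cite{Blackwell}. If there are several, our statements hold for each of them.

\begin{definition}
The cost of a weight sequence over $T$ rounds is
\[
\mathcal D_T=\frac1T\sum_{t=0}^{T-1}\sum_{i}\pi_{t+1}^i\,D(w_t^i\|\bar w^i).
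\]
\end{definition}

Each agent is charged in proportion to its influence. In particular, $\mathcal D_T\le\kappa$ if every row has relative entropy at most $\kappa$ from its nominal value.

For $z\in\R^d$, consider the following rule, which starts from $y_0^i=1$:
\begin{equation}\label{eq:rule}
w_t^{ij}(z)=\frac{\bar w^{ij}y_t^j}{\sum_k\bar w^{ik}y_t^k},\qquad
y_{t+1}^i=e^{z^\top b^i(X_t)}\sum_k\bar w^{ik}y_t^k .
\end{equation}
Like push-sum \cite{KDG}, it uses one extra scalar per agent. It needs only past data and messages from in-neighbors.

\begin{lemma}\label{lem:Lambda}
Let Assumptions~\ref{as:W} and \ref{as:X} hold. There is a deterministic, convex, Lipschitz and differentiable function $\Lambda$, with $\Lambda(0)=0$ and $\nabla\Lambda(0)=b$, such that with probability one
\[
\lim_{t\to\infty}\tfrac1t\log y_t^i=\Lambda(z)\qquad\text{for all $i$ and all $z$.}
\]
Moreover, $w_t^{ij}(z)\ge\beta_z$ whenever $\bar w^{ij}>0$, where $\beta_z>0$ is given in Appendix~\ref{app:constants}.
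\end{lemma}

The number $\Lambda(z)$ is the top Lyapunov exponent of the matrices $\mathrm{diag}(e^{z^\top b^i(X_t)})\bar W$. Define
\[
\mathcal I(\theta)=\sup_{z\in\R^d}\big\{-z^\top A\theta-\Lambda(z)\big\},\qquad
\mathcal K_\kappa=\{\theta:\mathcal I(\theta)\le\kappa\}.
\]
By Lemma~\ref{lem:Lambda}, $\mathcal I$ is nonnegative and vanishes only at $\theta^*$, and $\mathcal K_\kappa$ is convex and compact.

\begin{theorem}\label{thm:price}
Let Assumptions~\ref{as:W}--\ref{as:A} hold, let $A^i(\cdot)=A(\cdot)$ for all $i$, and let $\alpha_t=\alpha_0/(t+1)$ with $\alpha_0>0$. The following statements hold on a single event of probability one.

{\bf 1) Lower bound:} If a weight sequence drives all $\theta_t^i$ to a point $\theta$, then $\liminf_T\mathcal D_T\ge\mathcal I(\theta)$.

{\bf 2) Attainment:} For every $z$, rule \eqref{eq:rule} drives all $\theta_t^i$ to $\theta_z=-A^{-1}\nabla\Lambda(z)$, and $\mathcal D_T\to\mathcal I(\theta_z)$. Every point in the relative interior of $\{\mathcal I<\infty\}$ equals $\theta_z$ for some $z$.

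Consequently, for every $\kappa>0$, the set of common limits attainable with $\limsup_T\mathcal D_T\le\kappa$ is contained in $\mathcal K_\kappa$ and contains its relative interior.
\end{theorem}

\begin{remark}
Rule \eqref{eq:rule} keeps every link active with a weight bounded away from zero. It therefore meets the weight and connectivity assumptions of \cite{LGL}, although its absolute probability sequence need not converge. Its limit can lie outside the convex hull of the local equilibria. For example, if $\bar w^{ij}=1/N$, then
\[
\Lambda(z)=\E\log\Big(\frac1N\sum_i e^{z^\top b^i(X_0)}\Big).
\]
Take $d=1$, $A=-1$ and independent uniform signs $b^i(X_t)$. Every local equilibrium is zero, but $\Lambda'(z)\to\pm(1-2^{1-N})$ as $z\to\pm\infty$. Hence every $\theta$ with $|\theta|<1-2^{1-N}$ is attainable. \hfill$\Box$
\end{remark}

For small budgets the set $\mathcal K_\kappa$ has an explicit form. Let $J_T,J_{T-1},\dots,J_0$ be a Markov chain with transition matrix $\bar W$, started from $J_T\sim\bar\pi$ and independent of $\{X_t\}$. Set
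\[
S_T=\sum_{t<T}b^{J_{t+1}}(X_t),\qquad \bar S_T=\sum_{t<T}\sum_i\bar\pi^ib^i(X_t).
\]
The first sum is collected by one random walker, and the second by the averaging network.

\begin{theorem}\label{thm:ellipsoid}
Under Assumptions~\ref{as:W}--\ref{as:A}, the limit $\Sigma=\lim_T\frac1T(\Cov S_T-\Cov\bar S_T)$ exists and is positive semidefinite. As $\kappa\to0$ with the model fixed, the Hausdorff distance between
\[
\mathcal K_\kappa\qquad\text{and}\qquad \theta^*+\sqrt{2\kappa}\,A^{-1}\Sigma^{1/2}\,\mathbb B
\]
is $O(\kappa^{2/3})$. Moreover, $u^\top\Sigma u=0$ if and only if $u^\top b^1(X_0)=\dots=u^\top b^N(X_0)$ almost surely.
\end{theorem}

\begin{remark}
The covariance that averaging removes is thus the same matrix that measures the exposure to reweighting. If the $b^i(X_t)$ are i.i.d.\ over agents and time with covariance $\Sigma_0$, then $\Sigma=(1-\|\bar\pi\|^2)\Sigma_0$. For doubly stochastic $\bar W$ this is $(1-1/N)\Sigma_0$. A ring and a complete graph then have the same ellipsoid, and adding agents enlarges it. \hfill$\Box$
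\end{remark}

{\bf Technical Challenge and Proof Sketch \;}
The weighted average of the iterates is driven by $v_t=\sum_i\pi_{t+1}^ib^i(X_t)$. This vector depends on the future, so the usual conditioning on the past does not apply. Lemma~\ref{lem:identity} shows that $\sum_i\pi_t^i\log y_t^i$ acts as a potential. The cost equals the time average of $z^\top v_t$, minus the growth rate of this potential, plus a nonnegative remainder that vanishes for rule \eqref{eq:rule}. Optimizing over $z$ gives Theorem~\ref{thm:price}, and expanding at $z=0$ gives Theorem~\ref{thm:ellipsoid}.

\section{Finite-Time Error Bounds}\label{sec:finite}

We now fix the step-size $\alpha_t=\alpha>0$, allow the $A^i(\cdot)$ to differ, and impose the budget on each row.

\begin{definition}
$\mathcal W_\kappa$ is the set of weight sequences with $\sum_{j:\bar w^{ij}>0}(w_t^{ij})^2/\bar w^{ij}\le e^\kappa$ for all $i$ and $t$.
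\end{definition}

This bounds the R\'enyi divergence of order two by $\kappa$, and it implies $\mathcal D_T\le\kappa$ by Jensen's inequality. Relative changes of at most $\epsilon$ in the weights are covered by $\kappa=\epsilon^2$. Discarding neighbors of total nominal weight at most $\epsilon$ and renormalizing is covered by $\kappa=-\log(1-\epsilon)$, however those neighbors are selected.

Let $g^i(x)=A^i(x)\theta^*+b^i(x)$, whose mean is $b^i-b$. Define
\[
\sigma=\sup_{i,x}\|g^i(x)\|,\qquad \zeta=\max_i\|b^i-b\|,\qquad R=\max_i\|\theta_0^i-\theta^*\|.
\]

\begin{assumption}\label{as:mix}
There is an integer $\tau\ge1$ such that, for all $i$, $x$ and $k\ge0$,
\begin{align*}
\|\E[A^i(X_k)\mid X_0=x]-A\|&\le2A_{\max}2^{-\lfloor k/\tau\rfloor},\\
\|\E[g^i(X_k)\mid X_0=x]-(b^i-b)\|&\le2\sigma\,2^{-\lfloor k/\tau\rfloor}.
\end{align*}
\end{assumption}

Let $\tau_W$ be the least $k\ge1$ for which every row of $\bar W^k$ is within total variation distance $1/4$ of $\bar\pi$. Put
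\[
\nu=\sigma\sqrt\tau+\zeta\sqrt{\tau_W},\qquad \kappa_0=\frac{\mu^2}{\tau A_{\max}^2}.
\]
We write $\bar\theta_t^i$ for the iterates produced by $W_t\equiv\bar W$ from the same data and initial values.

\begin{theorem}\label{thm:finite}
Let Assumptions~\ref{as:W}--\ref{as:mix} hold and let $\max\{\alpha\mu,\kappa\}\le K_1\kappa_0$. Then, for all $i$ and all $t\ge0$,
\begin{align}
\Big(\E\Big[\sup_{\{W_s\}\in\mathcal W_\kappa}\|\theta_t^i-\bar\theta_t^i\|^2\Big]\Big)^{1/2}
&\le C_1R\,2^{-\alpha\mu t/6}+C_2\frac{\nu}{\mu}\sqrt{\kappa},\label{eq:main}\\
\big(\E\|\bar\theta_t^i-\theta^*\|^2\big)^{1/2}
&\le C_3R\,2^{-\alpha\mu t/6}+C_4\frac{\nu}{\mu}\sqrt{\alpha\mu}.\label{eq:nominal}
\end{align}
The constants $K_1$ and $C_1$--$C_4$ are absolute and are listed in Appendix~\ref{app:constants}.
\end{theorem}

\begin{remark}
The supremum is inside the expectation, so \eqref{eq:main} covers discontinuous rules and rules that see the future. Together the two bounds give a steady-state mean-square error of order $\nu^2(\alpha\mu+\kappa)/\mu^2$: data dependence acts like an increase of $\kappa/\mu$ in the step-size. Any sharper analysis of the nominal algorithm can be used in place of \eqref{eq:nominal}.

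The condition on $\alpha$ and $\kappa$ does not involve the network. If the agents share an equilibrium, then $\zeta=0$ and the bounds do not involve it either. In that case the proof applies unchanged to any deterministic sequence of nominal stochastic matrices, connected or not. \hfill$\Box$
\end{remark}

For the lower bounds, let $\rho=\min_i\sum_j\bar w^{ij}(1-\bar w^{ij})>0$. If each agent weights itself and its in-neighbors equally, then $\rho\ge1/2$ on every network.

\begin{theorem}\label{thm:lower}
Let $d=1$ and $\theta_0^i=0$ for all $i$.

{\bf 1) Every network:} Let $\bar W$ satisfy Assumption~\ref{as:W}. Let the triples $(A^i(X_t),b^i(X_t),\xi_t^i)$ be bounded and i.i.d.\ over $i$ and $t$, where $\xi_t^i$ is a uniform sign and
\[
\E A^i(X_t)=-\mu,\quad \E b^i(X_t)=0,\quad \E[\xi_t^iA^i(X_t)]=c_A\ge0,\quad \E[\xi_t^ib^i(X_t)]=c_b>0 .
\]
If $\alpha\mu<1$ and $0<\kappa\le1/16$, then $\E\bar\theta_t^i=\theta^*=0$, while a causal local rule in $\mathcal W_\kappa$ gives
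\[
\liminf_{t\to\infty}\E\theta_t^i\ge(1-\alpha\mu)\,\rho\,c_b\sqrt\kappa/\mu\qquad\text{for all }i .
\]
If also $\rho\,c_A\sqrt\kappa>\mu$, then $\E\theta_t^i\to\infty$ exponentially fast under this rule.

{\bf 2) Slow mixing:} Let $N=2$, $\bar w^{12}=\bar w^{21}=\delta\le1/4$, $A^i(\cdot)=-\mu$ and $b^1(x)=-b^2(x)=\sigma x$. Let $X_t$ either be a sign that flips with probability $\delta$ in each round, or be identically $1$. If $\max\{\alpha\mu,\kappa\}\le\delta$, then $\bar\theta_t^1+\bar\theta_t^2=0$, while a causal rule in $\mathcal W_\kappa$ gives
\[
\lim_{t\to\infty}\tfrac12\E[\theta_t^1+\theta_t^2]\ge\frac{\sigma}{10\mu}\sqrt{\kappa/\delta}.
\]
\end{theorem}

\begin{remark}
In Case 1), take $A^i(X_t)=-\mu+c_A\xi_t^i$ and $b^i(X_t)=\sigma\xi_t^i$, so that $\tau=1$ and $\nu=\sigma$. With $c_A=0$, the last term of \eqref{eq:main} is attained on every network up to a factor of order $\rho$. With $c_A$ large, the iterates diverge whenever $2\kappa_0/\rho^2\le\kappa\le1/16$, however small the step-size. Hence the order $\mu^2/A_{\max}^2$ of the threshold cannot be improved.

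In Case 2), the flipping chain has $\zeta=0$ and $\tau=\lceil1/\delta\rceil$. The constant chain has $\tau=1$, $\zeta=\sigma$ and $\tau_W\le\lceil1/\delta\rceil$. So both square roots in $\nu$ are needed. \hfill$\Box$
\end{remark}

{\bf Proof Sketch and Technical Challenge \;}
An iterate remembers about $m\asymp1/(\alpha\mu)$ rounds. Over that time the likelihood ratio between the actual and nominal path laws can have second moment $e^{\kappa m}$, which explodes as $\alpha\to0$. H\"older's inequality with exponent $p\asymp\max\{1,\kappa m\}$ reduces this factor to a constant. In exchange we need the $L^p$ norm of a single-agent recursion, which is of order $\nu\sqrt{p\alpha/\mu}$ as long as $p\alpha\mu$ is small compared with $\kappa_0$ (Lemma~\ref{lem:moment}). The step-size then cancels from both the bound and the condition on $\kappa$.

\section{Concluding Remarks}

We have determined the entropy cost of moving the limit of consensus-based linear stochastic approximation, and shown that knowledge of the future does not reduce it. We have also bounded the finite-time effect of reweighting, under a condition that is independent of the network. The exact result assumes a common $A(\cdot)$ and an averaged budget, while the finite-time result assumes a fixed step-size and a budget on each row. Forged messages and rules that weight different coordinates differently are not covered. It would be interesting to extend the path argument to these cases and to nonlinear updates.

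\appendix

\section{List of Constants}\label{app:constants}

Let $\beta$ be the smallest positive entry of $\bar W$. The constant in Lemma~\ref{lem:Lambda} is
\[
\beta_z=\beta^{N+1}e^{-2Nb_{\max}\|z\|}.
\]
The constants in Theorem~\ref{thm:finite}, which have not been optimized, are
\[
K_1=2^{-16},\qquad C_1=9,\qquad C_2=360,\qquad C_3=5,\qquad C_4=17 .
\]

\section{Discussion on Assumptions~\ref{as:A} and \ref{as:mix}}\label{app:assumptions}

Suppose that $A$ is only Hurwitz, as in \cite{LGL}, and let $P\succ0$ solve $A^\top P+PA=-I$. The substitution $\theta\mapsto P^{1/2}\theta$ preserves the form of \eqref{eq:update} and leaves the weights unchanged. It replaces $A$ by a matrix with symmetric part $-P^{-1}/2$, so Assumption~\ref{as:A} holds with $\mu=1/(2\|P\|)$.

Assumption~\ref{as:mix} is automatic for $k<\tau$. It therefore holds for some $\tau$ whenever the conditional means converge geometrically and uniformly in $x$, which is the mixing hypothesis of \cite{LGL}. It concerns one agent at a time. If $X_t$ consists of independent local chains and each agent observes its own, one may take $\tau$ to be the largest of their total variation mixing times, whatever $N$ is.

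\section{Distributed TD Learning}

In TD(0) with features $\phi$ and discount factor $\gamma\in(0,1)$, an agent that observes a transition from $s$ to $s'$ with reward $r$ uses
\[
A^i(X_t)=\phi(s)(\gamma\phi(s')-\phi(s))^\top,\qquad b^i(X_t)=r\phi(s).
\]
Consider the states $\{-1,1\}$ with uniform transitions, the reward $r=s'$, and the scalar feature $\phi(s)=(1+s\sqrt{1-\gamma})/2$. In every round each agent draws an independent transition from the stationary law. Thus all sampling is on-policy and all agents evaluate the same policy.

\begin{corollary}\label{cor:td}
For this problem, let $\bar W$ be any matrix satisfying Assumption~\ref{as:W}, and let $\mu=(1-\gamma)/2$. If $\max\{\alpha\mu,\kappa\}\le2^{-20}(1-\gamma)$, then the iterates are bounded in mean square under all rules in $\mathcal W_\kappa$. If
\[
\frac{4(1-\gamma)}{\rho^2\gamma^2}<\kappa\le\frac1{16},
\]
then a causal local rule in $\mathcal W_\kappa$ makes $\E\theta_t^i$ diverge from $\theta_0^i=0$ for every step-size $\alpha<1/\mu$.
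\end{corollary}

{\bf Proof of Corollary~\ref{cor:td}:}
Direct calculation gives $A=-(1-\gamma)/2$ and $b^i=0$. We may take $\tau=1$ and $A_{\max}=2\sqrt{1-\gamma}$, so $\kappa_0=(1-\gamma)/16$ and Theorem~\ref{thm:finite} gives the first claim. With $\xi_t^i=s'$ we have $c_A=\gamma\sqrt{1-\gamma}/4$ and $c_b=1/2$. Case 1) of Theorem~\ref{thm:lower} gives the second claim. \done

\begin{remark}
An ordinary screening rule can also cause divergence. Let three agents each replace averaging by the median of the three iterates. Take a deterministic three-state cycle with features $10/12$, $11/12$, $1$ in this order, zero rewards, $\gamma=0.99$, and independent stationary samples. Then $144A^i(X_t)$ is uniform on $\{-25.2,\,8.9,\,9.68\}$ and has negative mean. The median of three copies takes these values with probabilities $7/27$, $13/27$, $7/27$, and has mean $7.06/27>0$. The median iterate obeys $\psi_{t+1}=(1+\alpha_t\operatorname{med}_iA^i(X_t))\psi_t$. For $\alpha_t=1/(t+1)$ and $\psi_0>0$, taking logarithms shows that $\psi_t\to\infty$ almost surely, although no agent is faulty. \hfill$\Box$
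\end{remark}

\section{Analysis and Proofs}

\subsection{Notation}

Let $B(x)$ be the $N\times d$ matrix with rows $b^i(x)^\top$. For $x\in\R^N$, let $\osc(x)=\max_ix^i-\min_ix^i$. We write $h_t^i=h_t^i(z)=\log y_t^i$.

A \emph{path ending at $(t,i)$} is a sequence of agents $J=(J_0,\dots,J_t)$ with $J_t=i$. A weight sequence gives it the probability
\[
Q(J)=\prod_{s<t}w_s^{J_{s+1}J_s}.
\]
Under $Q$ the path is a Markov chain run backward in time. The law obtained from $W_s\equiv\bar W$ is denoted by $\bar Q$.

We use the following consequence of Assumption~\ref{as:W}. If $N$ stochastic matrices have entries at least $c$ on the support of $\bar W$, then all entries of their product are at least $c^N$. The product therefore shrinks the diameter of any $N$ points by a factor of at most $1-c^N$.

\subsection{Attainable Limits}

{\bf Proof of Lemma~\ref{lem:Lambda}:}
Let $M_t=\mathrm{diag}(e^{z^\top b^i(X_t)})\bar W$ and $c=b_{\max}\|z\|$. Then $y_{t+1}=M_ty_t$ and $e^{-c}\bar W\le M_t\le e^c\bar W$ entrywise. For $t\ge N$, every $y_t^i$ lies between $e^{-cN}\beta^N$ and $e^{cN}$ times $\max_jy_{t-N}^j$. For $t<N$, it lies between $e^{-cN}$ and $e^{cN}$. Hence
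\begin{equation}\label{eq:osc}
\osc(h_t)\le2cN+N\log(1/\beta),
\end{equation}
which gives $w_t^{ij}(z)\ge\beta_z$ on the support of $\bar W$.

The number $\max_iy_t^i$ is the $\ell_\infty$ operator norm of $M_{t-1}\cdots M_0$. The Furstenberg--Kesten theorem \cite{FK} states that, for a bounded stationary ergodic sequence of matrices, $t^{-1}$ times the logarithm of this norm converges almost surely to a constant. Call it $\Lambda(z)$. By \eqref{eq:osc}, each $h_t^i/t$ has the same limit. Expanding the product gives
\[
h_t^i(z)=\log\sum_J\bar Q(J)e^{z^\top S_t(J)},\qquad S_t(J)=\sum_{s<t}b^{J_{s+1}}(X_s),
\]
where the sum is over paths ending at $(t,i)$. Thus $h_t^i/t$ is convex, is $b_{\max}$-Lipschitz in $z$, and vanishes at $0$. Almost sure convergence at all rational $z$ therefore extends to all $z$, and $\Lambda$ inherits these three properties.

To prove differentiability, note that
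\begin{equation}\label{eq:tilt}
w_s^{ij}(z)=\bar w^{ij}\exp\big(z^\top b^i(X_s)+h_s^j-h_{s+1}^i\big).
\end{equation}
Multiplying along a path shows that the path law of rule \eqref{eq:rule} is $\bar Q(J)e^{z^\top S_t(J)-h_t^i}$. So $\nabla^2h_t^i$ is the covariance of $S_t$ under this law. In any unit direction, the covariance of the summands with indices $s$ and $s'$ has absolute value at most $4b_{\max}^2(1-\beta_z^N)^{\lfloor|s-s'|/N\rfloor}$. Hence $\nabla^2h_t^i/t$ is bounded, uniformly in $t$, on bounded sets of $z$. It follows that
\[
\Lambda(z+u)+\Lambda(z-u)-2\Lambda(z)=O(\|u\|^2)\qquad(u\to0),
\]
and a convex function with this property is differentiable at $z$.

Finally, Jensen's inequality gives $\bar\pi^\top h_{t+1}\ge\bar\pi^\top h_t+\bar\pi^\top B(X_t)z$. The ergodic theorem yields $\Lambda(z)\ge z^\top b$ for all $z$, so $\nabla\Lambda(0)=b$. \done

For a weight sequence, set $\av_t=\sum_i\pi_t^i\theta_t^i$, $v_t=B(X_t)^\top\pi_{t+1}$ and $\bar v_T=\frac1T\sum_{t<T}v_t$. If $A^i(\cdot)=A(\cdot)$, then \eqref{eq:update} gives, as in \cite{LGL},
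\begin{equation}\label{eq:average}
\av_{t+1}=\av_t+\alpha_t\big(A(X_t)\av_t+v_t\big).
\end{equation}

\begin{lemma}\label{lem:identity}
For every sample path, every weight sequence and every $z$,
\[
\mathcal D_T=z^\top\bar v_T-\frac{\pi_T^\top h_T(z)}{T}+\frac1T\sum_{t<T}\sum_i\pi_{t+1}^iD\big(w_t^i\|w_t^i(z)\big).
\]
\end{lemma}

{\bf Proof of Lemma~\ref{lem:identity}:}
By \eqref{eq:tilt},
\[
D(w_t^i\|\bar w^i)-D(w_t^i\|w_t^i(z))=z^\top b^i(X_t)+(W_th_t)^i-h_{t+1}^i .
\]
Multiply by $\pi_{t+1}^i$ and sum over $i$. The right side becomes $z^\top v_t+\pi_t^\top h_t-\pi_{t+1}^\top h_{t+1}$. Now sum over $t$ and use $h_0=0$. \done

The next deterministic fact is of a familiar type; see \cite{Kouritzin}.

\begin{lemma}\label{lem:cesaro}
Let $A$ satisfy Assumption~\ref{as:A} and let $\alpha_t=\alpha_0/(t+1)$. Let $A_t$ and $r_t$ be bounded sequences whose time averages converge to $A$ and $0$. Then every solution of $e_{t+1}=e_t+\alpha_t(A_te_t+r_t)$ tends to zero.
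\end{lemma}

{\bf Proof of Lemma~\ref{lem:cesaro}:}
For $t\ge1$, let $U_t=\frac{\alpha_0}{t}\sum_{s<t}(A_s-A)$ and $u_t=\frac{\alpha_0}{t}\sum_{s<t}r_s$. Both tend to zero. For $f_t=(I-U_t)e_t-u_t$, direct substitution gives
\[
f_{t+1}-f_t=\alpha_tAe_t-\alpha_tU_{t+1}(A_te_t+r_t)+\frac{U_te_t+u_t}{t+1}.
\]
Since $\|e_t-f_t\|=o(1)(1+\|f_t\|)$, we obtain $f_{t+1}=(I+\alpha_tA)f_t+o(\alpha_t)(1+\|f_t\|)$. For large $t$ we have $\|I+\alpha_tA\|\le1-\alpha_t\mu/2$, and so
\[
\|f_{t+1}\|\le(1-\alpha_t\mu/4)\|f_t\|+o(\alpha_t).
\]
As $\sum_t\alpha_t=\infty$, it follows that $f_t\to0$ and $e_t\to0$. \done

{\bf Proof of Theorem~\ref{thm:price}:}
We work on the event on which Lemma~\ref{lem:Lambda} holds and $\frac1T\sum_{t<T}A(X_t)\to A$. This event does not depend on the weights. On it, $\pi_T^\top h_T(z)/T\to\Lambda(z)$ for all stochastic vectors $\pi_T$ and all $z$.

For Case 1), we have $\av_t\to\theta$. Multiplying \eqref{eq:average} by $t+1$ and summing gives
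\[
\frac{\alpha_0}{T}\sum_{t<T}\big(A(X_t)\av_t+v_t\big)=\av_T-\frac1T\sum_{t<T}\av_t\longrightarrow0 .
\]
Hence $\bar v_T\to-A\theta$. Lemma~\ref{lem:identity} gives $\liminf_T\mathcal D_T\ge-z^\top A\theta-\Lambda(z)$ for every $z$, as required.

For Case 2), use the weights $W_t(z)$ and let $v$ be a limit point of the bounded sequence $\bar v_T$. Apply Lemma~\ref{lem:identity} once with $z$, for which the remainder is zero, and once with an arbitrary $z'$. This gives
\[
z^\top v-\Lambda(z)\ge z'^\top v-\Lambda(z').
\]
So $v$ is a subgradient of $\Lambda$ at $z$. Therefore $\bar v_T\to\nabla\Lambda(z)=-A\theta_z$ and $\mathcal D_T\to\mathcal I(\theta_z)$. Lemma~\ref{lem:cesaro}, applied to \eqref{eq:average} with $e_t=\av_t-\theta_z$ and $r_t=A(X_t)\theta_z+v_t$, shows that $\av_t\to\theta_z$.

Let $\Theta_t$ have rows $(\theta_t^i)^\top$ and let $\Delta_t=\max_{i,j}\|\theta_t^i-\theta_t^j\|$. Iterating the relation $\Theta_{t+1}=W_t\Theta_t(I+\alpha_tA(X_t))^\top+\alpha_tB(X_t)$ over $N$ rounds gives
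\[
\Delta_{t+N}\le(1-\beta_z^N)(1+\alpha_tA_{\max})^N\Delta_t+O(\alpha_t).
\]
Thus $\Delta_t\to0$, and all agents converge to $\theta_z$.

For the remaining claims, note that $\mathcal I(\theta)=\Lambda^*(-A\theta)$, where $\Lambda^*$ is the convex conjugate of $\Lambda$. A proper convex function has a subgradient at every relative interior point of its domain \cite[Theorem 23.4]{Rock}, and $z\in\partial\Lambda^*(v)$ is equivalent to $v=\nabla\Lambda(z)$. So every relative interior point of $\{\mathcal I<\infty\}$ is some $\theta_z$. Finally, for $\kappa>0=\min\mathcal I$, the relative interior of $\mathcal K_\kappa$ consists of those relative interior points at which $\mathcal I<\kappa$ \cite[Theorem 7.6]{Rock}. \done

{\bf Proof of Theorem~\ref{thm:ellipsoid}:}
Implied constants in this proof depend only on $\bar W$ and $b_{\max}$. Let $\Var_i(x)$ be the variance of the entries of $x\in\R^N$ under $\bar w^i$, and let $V(x)=\sum_i\bar\pi^i\Var_i(x)$. With $M=N\beta^{-N}$, the contraction factors of $\bar W^k$ for $\osc$ sum over $k\ge0$ to at most $M$. Define
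\[
\ell_0=0,\qquad \ell_{t+1}=\bar W\ell_t+B(X_t)z .
\]
Then $\osc(\ell_t)\le2Mb_{\max}\|z\|$, and
\[
z^\top S_T=\ell_T^{J_T}+\sum_{t<T}\big(\ell_t^{J_t}-(\bar W\ell_t)^{J_{t+1}}\big).
\]
Given the data, the summands are martingale differences in backward time with variances $V(\ell_t)$, and they are orthogonal to functions of $J_T$. Also, $\bar S_T$ is the conditional mean of $S_T$ given the data. By the law of total variance, $\Sigma_T=\frac1T(\Cov S_T-\Cov\bar S_T)$ is positive semidefinite and
\begin{equation}\label{eq:SigmaT}
z^\top\Sigma_Tz=\frac1T\sum_{t<T}\E V(\ell_t)+O(\|z\|^2/T).
\end{equation}
In particular, $\{\Sigma_T\}$ is bounded.

Next, $h_{t+1}=\bar Wh_t+B(X_t)z+G(h_t)$, where $G^i(x)=\log\sum_j\bar w^{ij}e^{x^j}-(\bar Wx)^i$. Hoeffding's lemma and Taylor's formula give
\[
0\le G^i(x)\le\tfrac18\osc(x)^2,\qquad G^i(x)=\tfrac12\Var_i(x)+O(\osc(x)^3).
\]
Hence $\osc(h_t-\ell_t)\le\frac M8\max_{s<t}\osc(h_s)^2$. If $M^2b_{\max}\|z\|\le1$, induction gives $\osc(h_t)\le4Mb_{\max}\|z\|$, and then $\osc(h_t-\ell_t)=O(\|z\|^2)$. Multiply the recursion for $h_t$ by $\bar\pi^\top$, sum over $t$, and use \eqref{eq:SigmaT} to get
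\[
\tfrac1T\E[\bar\pi^\top h_T]=z^\top b+\tfrac12z^\top\Sigma_Tz+O(\|z\|^3+\|z\|^2/T).
\]
The left side tends to $\Lambda(z)$ by bounded convergence. So every limit point $\Sigma$ of $\{\Sigma_T\}$ satisfies
\begin{equation}\label{eq:expansion}
\Lambda(z)=z^\top b+\tfrac12z^\top\Sigma z+O(\|z\|^3)\qquad(z\to0).
\end{equation}
This determines $\Sigma$, so $\Sigma_T$ converges.

The support function of $\{\Lambda^*\le\kappa\}$ at $u$ is $\inf_{s>0}(\kappa+\Lambda(su))/s$ \cite[Theorem 13.5]{Rock}. Fix a unit vector $u$ and put
\[
q=u^\top\Sigma u,\qquad \lambda(s)=\Lambda(su)-su^\top b,\qquad s_0=\kappa^{1/3}.
\]
By \eqref{eq:expansion}, for small $\kappa$ and $s\le s_0$,
\[
\frac{\kappa+\lambda(s)}{s}=\frac\kappa s+\frac{sq}2+O(\kappa^{2/3})\ge\sqrt{2\kappa q}-O(\kappa^{2/3}).
\]
For $s>s_0$, convexity gives $(\kappa+\lambda(s))/s\ge\lambda(s_0)/s_0=(\kappa+\lambda(s_0))/s_0-\kappa^{2/3}$, so a lower bound of the same form holds. The choice $s=\min\{\sqrt{2\kappa/q},s_0\}$, with $s=s_0$ if $q=0$, gives a matching upper bound. The support function is therefore $u^\top b+\sqrt{2\kappa u^\top\Sigma u}+O(\kappa^{2/3})$, uniformly in $u$. Applying $-A^{-1}$ proves the Hausdorff estimate.

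Suppose that $u^\top\Sigma u=0$ and take $z=u$. By Assumption~\ref{as:W}, the quadratic form $V$ vanishes only on constant vectors, so $\osc(x)^2=O(V(x))$. Then \eqref{eq:SigmaT} gives $\frac1T\sum_{t<T}\E\osc(\ell_t)^2\to0$. Since $\osc(B(X_t)u)\le\osc(\ell_{t+1})+\osc(\ell_t)$, stationarity gives $\osc(B(X_0)u)=0$ almost surely. Conversely, this last condition implies $u^\top S_T=u^\top\bar S_T$ almost surely. \done

\subsection{Finite-Time Error Bounds}

Fix $t$ and $i$. For a path ending at $(t,i)$, put $A_s=A^{J_{s+1}}(X_s)$ and $g_s=g^{J_{s+1}}(X_s)$, and define
\[
e_0=\theta_0^{J_0}-\theta^*,\qquad e_{s+1}=(I+\alpha A_s)e_s+\alpha g_s .
\]
This recursion does not involve the weights. Subtracting $\theta^*$ from \eqref{eq:update} and using induction on $t$ gives
\begin{equation}\label{eq:paths}
\theta_t^i-\theta^*=\sum_JQ(J)e_t(J),\qquad \bar\theta_t^i-\theta^*=\sum_J\bar Q(J)e_t(J).
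\end{equation}
Until the end of the proof of Theorem~\ref{thm:finite}, $J$ has law $\bar Q$ and is independent of the data, and $L^p$ norms refer to their joint law. Let $\mathcal F_s=\sigma(J,X_0,\dots,X_s)$ and $\Gamma=I+\alpha A$. If $\alpha\le\mu/A_{\max}^2$, then $\|\Gamma\|^2\le1-\alpha\mu$, and so
\begin{equation}\label{eq:Gamma}
\sum_{k\ge0}\|\Gamma\|^k\le\frac2{\alpha\mu},\qquad \sum_{k\ge0}\|\Gamma\|^{2k}\le\frac1{\alpha\mu}.
\end{equation}

\begin{lemma}\label{lem:mart}
Let $p\ge2$ and $\alpha\le\mu/A_{\max}^2$. Let $Z_s$, $0\le s<n$, be bounded random vectors with $\|Z_s\|_{L^p}\le c$. Suppose that along each residue class modulo $k$ they form a martingale difference sequence, in forward or backward time. Then
\[
\Big\|\alpha\sum_{s<n}\Gamma^{n-1-s}Z_s\Big\|_{L^p}\le c\sqrt{p\alpha k/\mu}.
\]
\end{lemma}

{\bf Proof of Lemma~\ref{lem:mart}:}
We use the uniform smoothness inequality (see \cite{HNTW}): if $\E[Z\mid Y]=0$, then
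\[
\|Y+Z\|_{L^p}^2\le\|Y\|_{L^p}^2+(p-1)\|Z\|_{L^p}^2 .
\]
Apply it repeatedly within each residue class, and combine the $k$ classes by the triangle and Cauchy--Schwarz inequalities. The squared norm of the sum is at most $pk\alpha^2c^2\sum_{j\ge0}\|\Gamma\|^{2j}$. Now use \eqref{eq:Gamma}. \done

\begin{lemma}\label{lem:moment}
Let $p\ge2$ and $p\alpha\mu\le2^{-12}\kappa_0$. Let $0\le r\le t$ and $\chi\in\{0,1\}$, let $x_r$ be bounded and $\mathcal F_r$-measurable, and let $x_{s+1}=(I+\alpha A_s)x_s+\chi\alpha g_s$ for $r\le s<t$. Then, for $r\le n\le t$,
\[
\|x_n\|_{L^p}\le\big(\|\Gamma\|^{n-r}+\tfrac18\big)\|x_r\|_{L^p}+9\chi\nu\sqrt{p\alpha/\mu}.
\]
\end{lemma}

{\bf Proof of Lemma~\ref{lem:moment}:}
Put
\[
\omega=\sqrt{p\alpha\tau/\mu},\qquad u=\max_{r\le s\le t}\|x_s\|_{L^p}<\infty,\qquad K=A_{\max}u+\chi\sigma .
\]
The hypothesis says that $A_{\max}\omega\le1/64$, which implies $\alpha\le\mu/A_{\max}^2$. Also, $\|x_{s+1}-x_s\|_{L^p}\le\alpha K$. With $\bar g_s=b^{J_{s+1}}-b$,
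\begin{equation}\label{eq:voc}
x_n=\Gamma^{n-r}x_r+\alpha\sum_{s=r}^{n-1}\Gamma^{n-1-s}(Y_s+\chi\bar g_s),\qquad
Y_s=(A_s-A)x_s+\chi(g_s-\bar g_s).
\end{equation}

We first bound the contribution of $Y_s$. For $0\le j\le l_s=\lfloor(s-r)/\tau\rfloor$, define the random affine map
\[
F_{s,j}(x)=\E[A_s-A\mid\mathcal F_{s-j\tau}]\,x+\chi\,\E[g_s-\bar g_s\mid\mathcal F_{s-j\tau}].
\]
By the Markov property and Assumption~\ref{as:mix}, its linear part has norm at most $2^{1-j}A_{\max}$, and $\|F_{s,j}(x_q)\|_{L^p}\le2^{1-j}K$ for $r\le q\le t$. Since $Y_s=F_{s,0}(x_s)$, we have
\[
Y_s=F_{s,l_s}(x_{s-l_s\tau})+\sum_{j<l_s}(U_{s,j}+Z_{s,j}),
\]
where
\begin{align*}
U_{s,j}&=F_{s,j}(x_{s-j\tau})-F_{s,j}(x_{s-(j+1)\tau}),\\
Z_{s,j}&=F_{s,j}(x_{s-(j+1)\tau})-F_{s,j+1}(x_{s-(j+1)\tau}).
\end{align*}
The three kinds of terms contribute to the $L^p$ norm of \eqref{eq:voc} as follows.
\begin{itemize}
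\item The terms $F_{s,l_s}(x_{s-l_s\tau})$ contribute at most $\alpha K\sum_s2^{1-l_s}\le4\alpha\tau K$.
\item We have $\|U_{s,j}\|_{L^p}\le2^{1-j}A_{\max}\tau\alpha K$. By \eqref{eq:Gamma}, these terms contribute at most $8A_{\max}\alpha\tau K/\mu$.
\item The vector $Z_{s,j}$ is $\mathcal F_{s-j\tau}$-measurable, has zero mean given $\mathcal F_{s-(j+1)\tau}$, and has $L^p$ norm at most $3K2^{-j}$. Apply Lemma~\ref{lem:mart} for each $j$ with $k=\tau$, setting undefined terms to zero. These terms contribute at most $6K\omega$.
\end{itemize}
Since $\mu\le A_{\max}$, the first two contributions total at most $12A_{\max}\alpha\tau K/\mu\le6A_{\max}\omega^2K\le\omega K$. So the contribution of $Y_s$ is at most $7K\omega$.

We next bound the contribution of $\bar g_s$. For $0\le j\le l'_s=\lfloor(t-1-s)/\tau_W\rfloor$, let
\[
H_{s,j}=\E[\bar g_s\mid J_{s+1+j\tau_W},\dots,J_t].
\]
The rows of $\bar W^{j\tau_W}$ are within total variation distance $2^{-j}$ of $\bar\pi$, and $\sum_k\bar\pi^k(b^k-b)=0$. Hence $\|H_{s,j}\|\le2^{1-j}\zeta$. Write
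\[
\bar g_s=H_{s,l'_s}+\sum_{j<l'_s}(H_{s,j}-H_{s,j+1}).
\]
For each $j$, Lemma~\ref{lem:mart} applies to the differences in backward time, with $k=\tau_W$ and $c=3\zeta2^{-j}$. They contribute at most $6\zeta\sqrt{p\alpha\tau_W/\mu}$. Since $\sum_s4^{-l'_s}\le4\tau_W/3\le p\tau_W$, the Cauchy--Schwarz inequality and \eqref{eq:Gamma} show that the terms $H_{s,l'_s}$ contribute at most $2\zeta\sqrt{p\alpha\tau_W/\mu}$.

Combining these estimates and using $7A_{\max}\omega\le1/9$, we obtain
\[
\|x_n\|_{L^p}\le\|\Gamma\|^{n-r}\|x_r\|_{L^p}+\frac u9+8\chi\nu\sqrt{p\alpha/\mu}.
\]
Maximizing over $n$ gives $u/9\le\|x_r\|_{L^p}/8+\chi\nu\sqrt{p\alpha/\mu}$. Substituting this back proves the lemma. \done

\begin{lemma}\label{lem:change}
Let $\{W_s\}\in\mathcal W_\kappa$, $p\ge2$ and $0\le n\le t$. If $f(J)\in\R^d$ depends only on $J_{t-n},\dots,J_t$, then
\[
\Big\|\sum_J(Q(J)-\bar Q(J))f(J)\Big\|\le c_n\,e^{\kappa n/p}\Big(\sum_J\bar Q(J)\|f(J)\|^p\Big)^{1/p},
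\qquad c_n=\min\{2,\sqrt{2\kappa n}\}.
\]
\end{lemma}

{\bf Proof of Lemma~\ref{lem:change}:}
Let $L$ be the likelihood ratio of $(J_{t-n},\dots,J_t)$ under $Q$ relative to $\bar Q$. Summing over $J_{t-n},J_{t-n+1},\dots,J_{t-1}$ in this order gives $\E_{\bar Q}L^2\le e^{\kappa n}$. Therefore
\[
\E_{\bar Q}(L-1)^2\le e^{\kappa n}-1\le c_n^2e^{\kappa n}.
\]
By Jensen's inequality, $\E_Q\log L\le\kappa n$. Pinsker's inequality then gives $\E_{\bar Q}|L-1|\le c_n$. Interpolating between these two bounds shows that the $L^{p/(p-1)}(\bar Q)$ norm of $L-1$ is at most
\[
c_n^{1-2/p}\big(c_ne^{\kappa n/2}\big)^{2/p}=c_ne^{\kappa n/p}.
\]
H\"older's inequality finishes the proof. \done

{\bf Proof of Theorem~\ref{thm:finite}:}
Choose
\[
m=\Big\lceil\frac5{\alpha\mu}\Big\rceil\le\frac6{\alpha\mu},\qquad p=\max\{2,2\kappa m\}.
\]
Then $p\alpha\mu\le\max\{2\alpha\mu,12\kappa\}\le2^{-12}\kappa_0$, so Lemma~\ref{lem:moment} applies. Also $\|\Gamma\|^m\le e^{-5/2}<1/8$. Thus $m$ steps with $\chi=0$ multiply the $L^p$ norm by at most $1/4$, and any number of such steps multiply it by at most $9/8$.

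Let $t_k=\max\{t-km,0\}$. By linearity, $e_t=f_0+\sum_{k=1}^{\lceil t/m\rceil}f_k$. Here $f_0$ is obtained by running the recursion from $e_0$ with $\chi=0$. For $k\ge1$, $f_k$ is obtained by starting from zero at time $t_k$, running with $\chi=1$ until time $t_{k-1}$, and then with $\chi=0$ until time $t$. Lemma~\ref{lem:moment} gives
\begin{equation}\label{eq:blocks}
\|f_0\|_{L^p}\le\tfrac92\,4^{-t/m}R,\qquad \|f_k\|_{L^p}\le9\cdot4^{1-k}\nu\sqrt{p\alpha/\mu}\quad(k\ge1).
\end{equation}

Fix the data. Apply Lemma~\ref{lem:change} to $f_0$ with $n=t$, and to $f_k$ with $n=t-t_k\le km$. The resulting bounds do not depend on the weights, so by \eqref{eq:paths} their sum bounds the supremum over $\mathcal W_\kappa$. This supremum is measurable, since it is taken over a compact set of matrices $W_0,\dots,W_{t-1}$ on which $\theta_t^i$ depends continuously. Now take the $L^p$ norm over the data, which dominates the $L^2$ norm, and use $e^{\kappa n/p}\le2^{n/m}$. The left side of \eqref{eq:main} is at most
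\[
9\cdot2^{-t/m}R+36\,\nu\sum_{k\ge1}2^{-k}c_{km}\sqrt{p\alpha/\mu}.
\]
We have $c_{km}^2p\le8\kappa km$: use $c_{km}^2\le2\kappa km$ if $p=2$, and $c_{km}^2\le4$ if $p=2\kappa m$. Hence $c_{km}\sqrt{p\alpha/\mu}\le\sqrt{48k\kappa}/\mu$. Since $\sum_{k\ge1}2^{-k}\sqrt k\le\sqrt2$ and $36\sqrt{96}<360$, this proves \eqref{eq:main}.

By \eqref{eq:paths} and Jensen's inequality, $\|\bar\theta_t^i-\theta^*\|_{L^2}\le\sum_k\|f_k\|_{L^2}$. The bounds \eqref{eq:blocks} also hold with $p=2$. Summing them and using $12\sqrt2<17$ proves \eqref{eq:nominal}. \done

{\bf Proof of Case 1) in Theorem~\ref{thm:lower}:}
Take $W_0=\bar W$ and
\[
w_{t+1}^{ij}=\bar w^{ij}\Big(1+\sqrt\kappa\Big(\xi_t^j-\sum_k\bar w^{ik}\xi_t^k\Big)\Big).
\]
The rows sum to one, $w_{t+1}^{ij}\ge\bar w^{ij}/2$, and $\sum_j(w_{t+1}^{ij})^2/\bar w^{ij}\le1+\kappa$. So the rule belongs to $\mathcal W_\kappa$.

The variables $\psi_t^i=\sum_jw_t^{ij}\theta_t^j$ are independent of the triples at time $t$, and
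\[
\psi_{t+1}^i=\sum_jw_{t+1}^{ij}\big[(1+\alpha A^j(X_t))\psi_t^j+\alpha b^j(X_t)\big].
\]
Taking expectations gives
\[
\E\psi_{t+1}^i=\sum_j\bar w^{ij}\Big[(1-\alpha\mu)\E\psi_t^j+\alpha\sqrt\kappa\,(1-\bar w^{ij})\big(c_A\E\psi_t^j+c_b\big)\Big].
\]
By induction, $a_t=\min_i\E\psi_t^i$ is nonnegative and satisfies
\[
a_{t+1}\ge\big(1-\alpha\mu+\alpha\rho c_A\sqrt\kappa\big)a_t+\alpha\rho c_b\sqrt\kappa .
\]
Hence $\liminf_ta_t\ge\rho c_b\sqrt\kappa/\mu$, and $a_t$ grows exponentially if $\rho c_A\sqrt\kappa>\mu$. Both claims follow from $\E\theta_{t+1}^i=(1-\alpha\mu)\E\psi_t^i$. The same calculation with $\kappa=0$ gives $\E\bar\theta_t^i=0$. \done

{\bf Proof of Case 2) in Theorem~\ref{thm:lower}:}
Let $\epsilon=\sqrt{\kappa/(2\delta)}$, and take $w_t^{12}=\delta(1-\epsilon X_t)$ and $w_t^{21}=\delta(1+\epsilon X_t)$. In each row,
\[
\sum_j(w_t^{ij})^2/\bar w^{ij}=1+\frac{\delta\epsilon^2}{1-\delta}\le e^\kappa .
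\]
Put $a_t=(\theta_t^1+\theta_t^2)/2$ and $\Delta_t=(\theta_t^1-\theta_t^2)/2$. Then
\[
a_{t+1}=(1-\alpha\mu)(a_t+2\delta\epsilon X_t\Delta_t),\qquad
\Delta_{t+1}=(1-\alpha\mu)(1-2\delta)\Delta_t+\alpha\sigma X_t .
\]
For the nominal weights $\epsilon=0$, and so $a_t=0$. Let $\eta\in\{0,\delta\}$ be the flip probability. Since $\E[X_{t+1}\mid X_0,\dots,X_t]=(1-2\eta)X_t$,
\[
\lim_{t\to\infty}\E[X_t\Delta_t]=\frac{(1-2\eta)\alpha\sigma}{1-(1-2\eta)(1-\alpha\mu)(1-2\delta)}\ge\frac{\alpha\sigma}{10\delta}.
\]
Therefore
\[
\lim_{t\to\infty}\E a_t=\frac{2\delta\epsilon(1-\alpha\mu)}{\alpha\mu}\lim_{t\to\infty}\E[X_t\Delta_t]
\ge\frac{3\epsilon\sigma}{20\mu}\ge\frac{\sigma}{10\mu}\sqrt{\kappa/\delta},
\]
which is the claimed bound. \done

\begin{thebibliography}{99}

\bibitem{KY} H.~J. Kushner and G.~Yin. Asymptotic properties of distributed and communicating stochastic approximation algorithms. \emph{SIAM Journal on Control and Optimization}, 25, 1987.

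\bibitem{Doan} T.~T. Doan, S.~T. Maguluri, and J.~Romberg. Finite-time analysis of distributed TD(0) with linear function approximation on multi-agent reinforcement learning. In \emph{International Conference on Machine Learning}, 2019.

\bibitem{LGL} Y.~Lin, V.~Gupta, and J.~Liu. Finite-time error bounds for distributed linear stochastic approximation. arXiv preprint, 2021.

\bibitem{Yang} H.~Yang, S.~Zhao, and Y.~Liu. Distributed TD tracking with linear function approximation over directed communication networks. arXiv:2605.04466.

\bibitem{Liang} L.~Liang, Y.~Song, and K.~Yuan. Decentralized optimization over time-varying row-stochastic digraphs. arXiv:2512.24483.

\bibitem{LeBlanc} H.~J. LeBlanc, H.~Zhang, X.~Koutsoukos, and S.~Sundaram. Resilient asymptotic consensus in robust networks. \emph{IEEE Journal on Selected Areas in Communications}, 31, 2013.

\bibitem{DuWai} R.~Du and H.-T. Wai. Decentralized learning with dynamically refined edge weights: A data-dependent framework. arXiv:2601.21355.

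\bibitem{KHJ} S.~P. Karimireddy, L.~He, and M.~Jaggi. Learning from history for Byzantine robust optimization. In \emph{International Conference on Machine Learning}, 2021.

\bibitem{MBF} G.~Morral, P.~Bianchi, and G.~Fort. Success and failure of adaptation-diffusion algorithms for consensus in multi-agent networks. arXiv:1410.6956.

\bibitem{WCL} Z.~Wu, T.~Chen, and Q.~Ling. Byzantine-resilient decentralized stochastic optimization with robust aggregation rules. arXiv:2206.04568.

\bibitem{HKJ} L.~He, S.~P. Karimireddy, and M.~Jaggi. Byzantine-robust decentralized learning via ClippedGossip. arXiv:2202.01545.

\bibitem{GDH} R.~Gaucher, A.~Dieuleveut, and H.~Hendrikx. Unified breakdown analysis for Byzantine robust gossip. In \emph{International Conference on Machine Learning}, 2025. arXiv:2410.10418.

\bibitem{AGD} L.~Arnold, V.~M. Gundlach, and L.~Demetrius. Evolutionary formalism for products of positive random matrices. \emph{Annals of Applied Probability}, 4, 1994.

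\bibitem{Sep} T.~Sepp\"al\"ainen. Large deviations for Markov chains with random transitions. \emph{Annals of Probability}, 22:713--748, 1994.

\bibitem{Todorov} E.~Todorov. Efficient computation of optimal actions. \emph{Proceedings of the National Academy of Sciences}, 106, 2009.

\bibitem{RZ} D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using information theory. In \emph{Artificial Intelligence and Statistics}, 2016.

\bibitem{DKPP} P.~Dupuis, M.~A. Katsoulakis, Y.~Pantazis, and P.~Plech\'a\v{c}. Path-space information bounds for uncertainty quantification and sensitivity analysis of stochastic dynamics. \emph{SIAM/ASA Journal on Uncertainty Quantification}, 4, 2016.

\bibitem{SY} R.~Srikant and L.~Ying. Finite-time error bounds for linear stochastic approximation and TD learning. In \emph{Conference on Learning Theory}, 2019.

\bibitem{Durmus} A.~Durmus, E.~Moulines, A.~Naumov, S.~Samsonov, K.~Scaman, and H.-T. Wai. Tight high probability bounds for linear stochastic approximation with fixed stepsize. In \emph{Advances in Neural Information Processing Systems}, 2021.

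\bibitem{McLeish} D.~L. McLeish. A maximal inequality and dependent strong laws. \emph{Annals of Probability}, 3, 1975.

\bibitem{Blackwell} D.~Blackwell. Finite non-homogeneous chains. \emph{Annals of Mathematics}, 46, 1945.

\bibitem{KDG} D.~Kempe, A.~Dobra, and J.~Gehrke. Gossip-based computation of aggregate information. In \emph{IEEE Symposium on Foundations of Computer Science}, 2003.

\bibitem{FK} H.~Furstenberg and H.~Kesten. Products of random matrices. \emph{Annals of Mathematical Statistics}, 31, 1960.

\bibitem{Kouritzin} M.~A. Kouritzin. On the convergence of linear stochastic approximation procedures. \emph{IEEE Transactions on Information Theory}, 42, 1996.

\bibitem{Rock} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{HNTW} D.~Huang, J.~Niles-Weed, J.~A. Tropp, and R.~Ward. Matrix concentration for products. \emph{Foundations of Computational Mathematics}, 22, 2022.

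\end{thebibliography}

\end{document}
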